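# An Approximation Scheme for the Mode of a Gaussian-Kernel Determinantal Point Process in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch active learning needs queries that are informative and dissimilar. One way to choose $k$ such queries is to take the mode of a determinantal point process (DPP) whose kernel combines quality scores with a Gaussian similarity. For general kernels, polynomial-time algorithms approximate the mode within $e^k$, and a factor $2^{ck}$ is NP-hard for some $c>0$. We show that this barrier disappears for the Gaussian similarity in any fixed dimension $d$. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm approximates the mode within $e^{\varepsilon k}$, for arbitrary distinct points, positive scores and bandwidth. The exponent of the running time is $(d/\varepsilon)^{O(d)}$. The proof rests on a screening theorem: up to a small squared Frobenius error per point, the marginal kernel of every such DPP is block diagonal with blocks of constant size. We also obtain a polynomial-time $(1-\varepsilon)$-approximation for maximizing the information gain of a Gaussian process with this kernel, again for fixed $d$ and $\varepsilon$. Finally, for every $\delta>0$, approximating the mode within $\exp(k^{1-\delta})$ is NP-hard already in the plane.

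## 1 Introduction

A robot that learns a reward function from comparisons has to decide which comparisons to ask for. Choosing them one at a time keeps the user waiting and rules out parallel data collection. Choosing a batch avoids both problems, provided the queries in the batch do not repeat each other.

Bıyık, Anari and Sadigh [1] turn this requirement into an optimization problem. They represent query $i$ by a feature difference $\psi_i\in\mathbb R^d$, give it an informativeness score $q_i$, and form the kernel

$$L_{ij}=q_i\exp\Big(-\frac{\|\psi_i-\psi_j\|^2}{2\sigma^2}\Big)q_j .$$

The desired batch is the set $A$ of size $k$ that maximizes $\det L_A$, which is the mode of the associated $k$-DPP. They use a greedy $k^{O(k)}$-approximation, develop an $e^k$-approximation, and point to the known $2^{ck}$ hardness of approximation.

That hardness concerns arbitrary kernels. The kernel above is Gaussian, and $d$ is between three and six in the tasks of [1]. We therefore ask how well this particular batch selection problem can be solved.

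Low dimension does not give an immediate answer. The kernel has full rank, so enumeration takes time exponential in $k$. Cutting space into boxes does not suffice either, because all the queries may lie within one bandwidth of each other. They may also cluster at many scales or near algebraic curves, and the scores may differ by exponential factors. In these cases the determinant depends on cancellations that involve the entire batch.

Our insight is that the interactions are nevertheless local on average, in a metric adapted to the points. This metric comes from the posterior correlations of a second Gaussian process with a wider bandwidth. Our contributions are:

1. An $e^{\varepsilon k}$-approximation of the mode for Gaussian kernels, in polynomial time for fixed $d$ and $\varepsilon$.
2. A screening theorem for Gaussian kernels, with a block size that depends only on the dimension and the accuracy.
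3. A polynomial-time approximation scheme for the information gain of a Gaussian process with Gaussian kernel in fixed dimension.
4. NP-hardness of an $\exp(k^{1-\delta})$-approximation for $d\ge2$, and an exact polynomial-time algorithm, in real arithmetic, for the kernel above when $d=1$.

We first review earlier work and state the results. We then prove the screening theorem and use it to analyze the algorithm. The last two contributions are proved in the appendices.

## 2 Related Work

**Determinant Maximization.** Finding the mode of a general $k$-DPP is NP-hard [2], even within a factor $2^{ck}$ [3]. The unconstrained problem is also exponentially hard to approximate [4]. The greedy algorithm achieves $k^{O(k)}$ [5], and Nikolov's convex relaxation achieves $e^k$ [6]. Recent work obtains single-exponential factors under partition constraints [7, 8]. Better factors are known for experimental design when $k$ is much larger than the rank [9], a regime that does not occur for our kernels. To our knowledge, no $e^{\varepsilon k}$-approximation was known for Gaussian kernels in fixed dimension. We use Nikolov's relaxation, in the form given in [1], and his rounding by conditional expectations.

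**Gaussian Process Design.** Sensor placement and Bayesian optimization rely on submodularity, which gives the greedy algorithm a factor $1-1/e$ [10, 11]. Theorem 3 improves this to $1-\varepsilon$ for the information gain of [11], for the Gaussian kernel in fixed dimension.

**Screening.** In spatial statistics, screening means that nearby observations make distant ones almost irrelevant. It holds for Green's functions of elliptic operators [12], but its usual form can fail for very smooth kernels [13]. We prove an averaged form in a data-dependent metric. Our tools are the Fock space [14], Aronszajn's product theorem [15], a rescaling in the spirit of Forster [16], and the random partition of Călinescu, Karloff and Rabani [17]. Testing a reproducing kernel against products of holomorphic functions is a familiar device in the theory of Bergman kernels.

**Geometric Local Search.** Many geometric approximation schemes analyze local search by partitioning the union of a local and a global optimum [18, 19, 20]. We follow this pattern, including the balancing of cells used for cardinality constraints [20]. The screening theorem takes the place of the geometric separator.

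## 3 Problem Statement

**Modeling Choices.** We are given distinct points $\psi_1,\dots,\psi_N\in\mathbb R^d$, scores $q_i>0$, a bandwidth $\sigma>0$, and a batch size $1\le k\le N$. We also allow noise terms $\tau_i\ge0$, which are zero in [1]. A *Gaussian kernel matrix in dimension $d$* is

$$L_{ij}=q_iS_{ij}q_j+\tau_i\mathbf 1_{i=j},\qquad S_{ij}=\exp\Big(-\frac{\|\psi_i-\psi_j\|^2}{2\sigma^2}\Big).$$

It is positive definite. The numbers $\psi_i,q_i,\tau_i,\sigma^2$ and $\varepsilon$ are rational when they are input to an algorithm. We write $L_A$ for the principal submatrix indexed by $A$, and $[N]=\{1,\dots,N\}$. Logarithms are natural.

**Results.** Our main result is the following.

**Theorem 1.** *Given a Gaussian kernel matrix in dimension $d$ and $\varepsilon\in(0,1/2]$, Algorithm 1 finds a set $\hat A$ of size $k$ with*

$$\det L_{\hat A}\ \ge\ e^{-\varepsilon k}\max_{|A|=k}\det L_A .$$

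*It is deterministic, and its running time is $N^{(d/\varepsilon)^{O(d)}}$ times a polynomial in the input length.*

The structural result behind it concerns the *marginal kernel* $K=L(I+L)^{-1}$. In the DPP without a size constraint, $-K_{ij}^2$ is the covariance between selecting $i$ and selecting $j\neq i$.

**Theorem 2 (screening).** *For $d\ge1$ and $\eta\in(0,1/2]$ there is an explicit integer $s(d,\eta)=(d/\eta)^{O(d)}$ with the following property. Let $L$ be a Gaussian kernel matrix in dimension $d$, let $K$ be its marginal kernel, and let $U\subseteq[N]$. Then $U$ has a partition into cells of at most $s(d,\eta)$ points such that*

$$\sum_{i,j\in U\text{ in different cells}}K_{ij}^2\ \le\ \eta\,(\operatorname{Tr}K+|U|).$$

Next, suppose that a Gaussian process with covariance $S$ is observed at $\psi_i$ with independent Gaussian noise of variance $q_i^{-2}$. The information gained from a set $A$ of observations is $\frac12\log\det(I+L_A)$, where $\tau=0$.

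**Theorem 3.** *For a Gaussian kernel matrix in dimension $d$ and $\varepsilon\in(0,1/2]$, a set of size $k$ that attains at least $(1-\varepsilon)\max_{|A|=k}\log\det(I+L_A)$ can be found deterministically within the time bound of Theorem 1.*

The last result shows that the exponent $\varepsilon k$ cannot be replaced by a smaller power of $k$, except on the line.

**Theorem 4.** *Consider Gaussian kernel matrices with $\tau=0$.*

*(a) For every $d\ge2$ and $\delta>0$, approximating $\max_{|A|=k}\det L_A$ within $\exp(k^{1-\delta})$ is NP-hard, even if all scores equal one.*

*(b) For $d=1$, an exact maximizer can be found with polynomially many real arithmetic operations and evaluations of $\log\det L_A$.*

**Approach Overview.** We add a small multiple of a fractional batch to every candidate batch. This bounds the marginal gain of each query and changes the optimal log-determinant by only $O(\varepsilon k)$. We then run local search with exchanges of constant size. By Theorem 2, the regularized objective is almost additive over small cells, so a local optimum is almost globally optimal.

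## 4 Screening in Gaussian-Kernel DPPs

Throughout this section we rescale the points so that $\sigma=1$.

### 4.1 Background

For $a>0$, the Fock space $\mathcal H_a$ consists of the entire functions on $\mathbb C^d$ with finite norm

$$\|f\|_a^2=\Big(\frac a\pi\Big)^d\int_{\mathbb C^d}|f(z)|^2e^{-a|z|^2}\,dz .$$

Its reproducing kernel is $e^{a\,z\cdot\overline{z'}}$, where the dot product is bilinear [14]. These kernels multiply when their parameters add. Aronszajn's product theorem [15] therefore says that $f\in\mathcal H_a$ and $g\in\mathcal H_b$ have $fg\in\mathcal H_{a+b}$, with

$$\|fg\|_{a+b}\le\|f\|_a\|g\|_b. \tag{1}$$

For weights $\mu\in\mathbb R^N_{\ge0}$, we give $\mathcal H_a$ the equivalent norm

$$\|f\|_{a,\mu}^2=\|f\|_a^2+\sum_i\mu_i|f(\psi_i)|^2 .$$

Put $D=\operatorname{diag}(\sqrt{\mu_i})$, $E_{ij}=e^{a\psi_i\cdot\psi_j}$ and $\kappa_i(z)=e^{az\cdot\psi_i}$. By the Woodbury identity, the reproducing kernel of the new norm is

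$$R_{a,\mu}(z,z')=e^{a\,z\cdot\overline{z'}}-\kappa(z)^\top D(I+DED)^{-1}D\,\overline{\kappa(z')}. \tag{2}$$

This is the usual posterior covariance formula, extended to complex arguments. Define

$$K^{a,\mu}=DED(I+DED)^{-1},\qquad n_{a,\mu}=\operatorname{Tr}K^{a,\mu},\qquad u_{a,\mu}(z)=e^{-a|z|^2}R_{a,\mu}(z,z).$$

We call $n_{a,\mu}$ the effective dimension. Equation (2) and the reproducing property give

$$K^{a,\mu}_{ij}=\sqrt{\mu_i\mu_j}\,R_{a,\mu}(\psi_i,\psi_j),\qquad R_{a,\mu}(z,z)=\max_{f\ne0}\frac{|f(z)|^2}{\|f\|_{a,\mu}^2},\qquad 0<u_{a,\mu}\le1. \tag{3}$$

The effective dimension equals the total relative variance that the observations remove from $\mathbb C^d$.

**Lemma 5.** $\displaystyle \Big(\frac a\pi\Big)^d\int_{\mathbb C^d}(1-u_{a,\mu}(z))\,dz=n_{a,\mu}$.

*Proof.* The Gram matrix of $\kappa_1,\dots,\kappa_N$ in $\mathcal H_a$ is $E$. By (2), the left side is $\operatorname{Tr}\big(D(I+DED)^{-1}DE\big)=n_{a,\mu}$. ∎

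### 4.2 Comparing Two Bandwidths

Fix $t\in(0,1)$ and two weight vectors $\mu,p\in\mathbb R^N_{\ge0}$. The kernel of interest is $K=K^{1,\mu}$. The kernel $R_{t,p}$ is auxiliary and has a wider bandwidth. Set

$$V(z)=R_{t,p}(z,z),\qquad M_{ij}=\frac{R_{t,p}(\psi_i,\psi_j)}{\sqrt{V(\psi_i)V(\psi_j)}},\qquad \mu_i'=\mu_iV(\psi_i).$$

The matrix $M$ is real and positive semidefinite, with unit diagonal. We show that if $t$ and $t^{-d}n_{t,p}$ are small, then little of $\sum K_{ij}^2$ comes from pairs with $M_{ij}^2$ far from one. The first step bounds each row by a loss in its diagonal entry.

**Lemma 6.** *For every $i$,*

$$\sum_jK_{ij}^2(1-M_{ij}^2)\le K_{ii}-(1-t)^dK^{1-t,\mu'}_{ii}.$$

*Proof.* Let $\nu=\pi^{-d}e^{-|z|^2}dz+\sum_j\mu_j\delta_{\psi_j}$, so that $\|\cdot\|_{1,\mu}$ is the $L^2(\nu)$ norm. Define

$$h=R_{1,\mu}(\cdot,\psi_i),\qquad f=R_{1-t,\mu'}(\cdot,\psi_i),\qquad g=\frac{R_{t,p}(\cdot,\psi_i)}{\sqrt{V(\psi_i)}},\qquad m=\frac{|g|^2}{V}.$$

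Since $\|g\|_{t,p}=1$, we have $0\le m\le1$ by (3). Also $m(\psi_j)=M_{ij}^2$.

By (1), $fg\in\mathcal H_1$. The reproducing property and Cauchy–Schwarz give

$$f(\psi_i)^2V(\psi_i)=\Big|\int fg\bar h\,d\nu\Big|^2\le\int|f|^2V\,d\nu\cdot\int m|h|^2\,d\nu .$$

Because $V(z)\le e^{t|z|^2}$, the first factor on the right satisfies

$$\int|f|^2V\,d\nu\le(1-t)^{-d}\|f\|_{1-t}^2+\sum_j\mu_j'|f(\psi_j)|^2\le(1-t)^{-d}\|f\|^2_{1-t,\mu'}=(1-t)^{-d}f(\psi_i).$$

Hence $\int m|h|^2d\nu\ge(1-t)^dV(\psi_i)f(\psi_i)$. Subtracting this from $\int|h|^2d\nu=h(\psi_i)$ yields

$$\int(1-m)|h|^2\,d\nu\le h(\psi_i)-(1-t)^dV(\psi_i)f(\psi_i).$$

The integrand is nonnegative, so we may keep only the atoms of $\nu$. Multiplying by $\mu_i$ and using (3) proves the lemma. ∎

The weights $\mu'$ can be exponentially smaller than $\mu$. The second step shows that the total loss is still controlled by the effective dimension of the auxiliary kernel.

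**Lemma 7.** $n_{1,\mu}\le(1-t)^{-d}\,n_{1-t,\mu'}+t^{-d}\,n_{t,p}$.

*Proof.* Let $f\in\mathcal H_{1-t}$ and $g\in\mathcal H_t$. By (3), $|g(\psi_i)|^2\le V(\psi_i)\|g\|_{t,p}^2$. Together with (1), this gives

$$\|fg\|_{1,\mu}^2\le\|f\|_{1-t}^2\|g\|_t^2+\|g\|_{t,p}^2\sum_i\mu_i'|f(\psi_i)|^2\le\|f\|_{1-t,\mu'}^2\|g\|_{t,p}^2 .$$

Choose $f$ and $g$ to attain the maximum in (3) at a point $z$, and use $fg$ as a test function. We obtain $u_{1,\mu}(z)\ge u_{1-t,\mu'}(z)\,u_{t,p}(z)$. Both factors lie in $[0,1]$, so

$$1-u_{1,\mu}\le(1-u_{1-t,\mu'})+(1-u_{t,p}).$$

Now integrate against $\pi^{-d}dz$ and apply Lemma 5 to each term. ∎

Lemma 7 gives $(1-t)^dn_{1-t,\mu'}\ge(1-t)^{2d}\operatorname{Tr}K-t^{-d}n_{t,p}$. Summing Lemma 6 over $i$, we conclude that

$$\sum_{i,j}K_{ij}^2(1-M_{ij}^2)\ \le\ 2dt\operatorname{Tr}K+t^{-d}\,n_{t,p}. \tag{4}$$

### 4.3 Forming the Cells

We are free to choose $p$ in (4). We choose it so that each point of $U$ is strongly correlated with only a bounded number of others.

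*Proof of Theorem 2.* Assume $U\neq\emptyset$, and set

$$t=(\eta/17)^4d^{-6},\qquad c=t^{d+1},\qquad s(d,\eta)=\lceil2/c\rceil .$$

**Removing the noise terms.** Write $L=L^\circ+\operatorname{diag}(\tau)$ and $Z=\operatorname{diag}((1+\tau_i)^{-1/2})$. Let $K^\circ$ be the marginal kernel of $ZL^\circ Z$, which is a Gaussian kernel matrix without noise terms. Then $I-K=Z(I-K^\circ)Z$. It follows that $|K_{ij}|\le|K^\circ_{ij}|$ for $i\ne j$, and that $\operatorname{Tr}K^\circ\le\operatorname{Tr}K$. We may therefore assume $\tau=0$. In that case $K=K^{1,\mu}$ with $\mu_i=q_i^2e^{-|\psi_i|^2}$.

**Choosing the auxiliary weights.** Let $E_{ij}=e^{t\psi_i\cdot\psi_j}$, and consider the function

$$\theta\in\mathbb R^U\ \longmapsto\ c\sum_{i\in U}\theta_i-\log\sum_{W\subseteq U}\det(E_W)\,e^{\sum_{i\in W}\theta_i}.$$

The points are distinct, so every $\det E_W$ is positive. Taking $W=\{i:\theta_i>0\}$ shows that the function is at most a constant minus $\min(c,1-c)\|\theta\|_1$. It therefore has a maximizer $\theta$.

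Put $p_i=e^{\theta_i}$ on $U$ and $p_i=0$ elsewhere. The inner sum equals $\det(I+\operatorname{diag}(p)E)$, so stationarity says that $K^{t,p}_{ii}=c$ for $i\in U$. Thus $n_{t,p}=c|U|$, and $K^{t,p}_{ij}=cM_{ij}$ for $i,j\in U$. Since $(K^{t,p})^2\preceq K^{t,p}$,

$$\sum_{j\in U}M_{ij}^2\le1/c\qquad(i\in U). \tag{5}$$

**Partitioning.** Define $\operatorname{dist}(i,j)=(1-M_{ij}^2)^{1/2}$. If $x_i$ are unit vectors with Gram matrix $M$, this equals $\|x_ix_i^\top-x_jx_j^\top\|_F/\sqrt2$, so it satisfies the triangle inequality. By (5), a ball of radius $1/2$ centered in $U$ contains at most $4/(3c)$ points of $U$.

Following [17], draw a radius $r$ uniformly from $[0,1/2]$ and, independently, a uniformly random order of $U$. Assign each $i\in U$ to the first point in the order that is within distance $r$ of it. The resulting cells have at most $s(d,\eta)$ points.

Fix $i,j\in U$. At most $3/c$ points of $U$ lie within distance $1/2$ of $\{i,j\}$. List them by increasing distance from $\{i,j\}$. If $i$ and $j$ are separated, then the first point in the random order that is within $r$ of either of them is within $r$ of exactly one. For this to be the $l$-th listed point, $r$ must fall in an interval of length at most $\operatorname{dist}(i,j)$, and that point must precede the $l-1$ points listed before it. Summing over $l$ gives

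$$\Pr(i,j\text{ separated})\le2\big(1+\log(3/c)\big)\operatorname{dist}(i,j).$$

Let $w=\operatorname{Tr}K+|U|$. We have $\sum K_{ij}^2\le w$, and (4) gives $\sum K_{ij}^2\operatorname{dist}(i,j)^2\le2dtw$. By Cauchy–Schwarz, the expected sum of $K_{ij}^2$ over separated pairs is at most

$$2\big(1+\log(3/c)\big)\sqrt{2dt}\;w\le17\,d^{3/2}t^{1/4}\,w=\eta w .$$

Here we used $1+\log(3/c)\le3d\log(1/t)\le6d\,t^{-1/4}$. Some partition does at least as well as the expectation. ∎

## 5 Approximating the Mode

Write $L_{ij}=b_i^\top b_j$ with $b_i\in\mathbb R^N$. These vectors are used only in the analysis. For $y\in\mathbb R^N_{\ge0}$, let

$$X(y)=\sum_iy_ib_ib_i^\top,\qquad g_j(y)=\sum_{|W|=j}\det(L_W)\prod_{i\in W}y_i .$$

Let $e_j$ denote the $j$-th elementary symmetric polynomial. By Cauchy–Binet, $g_j(y)$ is $e_j$ of the eigenvalues of $X(y)$. It can be computed from the characteristic polynomial of $\operatorname{diag}(y)L$. Sections 5.1 and 5.2 hold for every positive definite $L$.

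### 5.1 A Fractional Batch

We first solve the relaxation of [1, 6] coarsely. Start from $v=(k/N,\dots,k/N)$. While some $i$ has $\partial_ig_k(v)>2g_k(v)$, update

$$v\leftarrow\Big(1-\frac1{4k}\Big)v+\frac14\mathbf 1_{\{i\}}. \tag{6}$$

The vector $v$ stays positive with sum $k$. Since $g_k$ is multiaffine and homogeneous, each update multiplies it by at least $\frac34\cdot\frac32=\frac98$. It starts at $(k/N)^kg_k(\mathbf 1)$, and by the AM–GM inequality it never exceeds $g_k(\mathbf 1)$. The loop therefore stops after $O(k\log N)$ updates.

For the final $v$, put $X=X(v)$ and $\lambda_0=g_k(v)/g_{k-1}(v)$.

**Lemma 8.**

*(a) $b_i^\top(X+\lambda_0I)^{-1}b_i\le2$ for all $i$.*

*(b) $\operatorname{Tr}X(X+\lambda_0I)^{-1}\le k$.*

*(c) If $\Pi$ is an orthogonal projection of rank $k-r$, where $1\le r\le k$, then $\operatorname{Tr}(I-\Pi)X\ge r\lambda_0$.*

*Proof.* Let $\xi_a$ and $o_a$ be the eigenvalues and orthonormal eigenvectors of $X$. For a given $a$, let $e_j'$ be $e_j$ of the eigenvalues other than $\xi_a$, and put $\gamma_a=e'_{k-1}/e_k(\xi)$. We claim that

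$$\frac1{\xi_a+\lambda_0}\le\gamma_a\le\frac1{\lambda_0}.$$

The upper bound follows from $e'_{k-1}\le e_{k-1}(\xi)$. For the lower bound, use $e_j(\xi)=e_j'+\xi_ae_{j-1}'$. Newton's inequality $e_k'e_{k-2}'\le(e_{k-1}')^2$ gives $e_k'\,e_{k-1}(\xi)\le e_{k-1}'\,e_k(\xi)$. Thus $e_k'\le\lambda_0e_{k-1}'$, and so $e_k(\xi)\le(\xi_a+\lambda_0)e_{k-1}'$.

Now $\sum_a\gamma_a(b_i^\top o_a)^2=\partial_i\log g_k(v)\le2$, which proves (a). The numbers $\xi_a\gamma_a$ lie in $[0,1]$ and sum to $k$, which proves (b). After discarding the $k-r$ largest eigenvalues, the remaining numbers $\xi_a\gamma_a$ sum to at least $r$. The remaining eigenvalues thus sum to at least $r\lambda_0$, which proves (c). ∎

Fix $\rho\in(0,1/20]$, and set $\bar v=\rho^8v$ and $\lambda=\rho^4\lambda_0$. Our regularized objective is

$$F(A)=k\log\lambda+\log\det\Big(I+\frac{X(\bar v+\mathbf 1_A)}\lambda\Big)=\log\sum_{j=0}^N\lambda^{k-j}g_j(\bar v+\mathbf 1_A). \tag{7}$$

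Its marginal gains are $\log\big(1+b_i^\top(\lambda I+X(\bar v+\mathbf 1_A))^{-1}b_i\big)$, so it is monotone and submodular. The term $j=k$ shows that $F(A)\ge\log\det L_A$ whenever $|A|=k$. Lemma 8 gives

$$F(\{i\})-F(\emptyset)\le\log(1+2\rho^{-8}),\qquad \operatorname{Tr}X(\bar v)\big(\lambda I+X(\bar v)\big)^{-1}\le k. \tag{8}$$

### 5.2 Removing the Regularization

**Lemma 9.** *Given $A$ of size $k$, one can find in polynomial time a set $\hat A$ of size $k$ with $\log\det L_{\hat A}\ge F(A)-13\rho k$.*

*Proof.* We first show how to correct the size of a set $W$. Let $\Pi$ project onto the span of $\{b_i:i\in W\}$.

Suppose $|W|=k-r$ with $r\ge1$. Lemma 8(c) gives $\sum_iv_i\|(I-\Pi)b_i\|^2\ge r\lambda_0$. Adding the best element therefore multiplies $\det L_W$ by at least $r\lambda_0/k$.

Suppose $|W|=k+r$ with $r\ge1$. On the range of $\Pi$, let $Q$ be the compression of $\lambda_0(X+\lambda_0I)^{-1}$, and let $Y$ be the restriction of $X(\mathbf 1_W)$. Then $0\preceq Q\preceq I$. Lemma 8 gives $\operatorname{Tr}Q\ge r$ and $\operatorname{Tr}QY\le2\lambda_0(k+r)$. By Cauchy–Schwarz and $\operatorname{Tr}Y^{-1}=\operatorname{Tr}L_W^{-1}$,

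$$r^2\le(\operatorname{Tr}Q^{1/2})^2\le\operatorname{Tr}(QY)\operatorname{Tr}(Y^{-1})\le2\lambda_0(k+r)\sum_{i\in W}\frac{\det L_{W\setminus\{i\}}}{\det L_W}.$$

Deleting the best element therefore multiplies $\det L_W$ by at least $r^2/(2\lambda_0(k+r)^2)$.

Repeating these greedy steps turns any $W$ of size $k\pm r$ into a set $\hat W$ of size $k$ with

$$\lambda_0^{k-|W|}\det L_W\le2^r\binom{k+r}r^2\det L_{\hat W}. \tag{9}$$

Now put $y=\bar v+\mathbf 1_A$. If a set $W$ of size $j$ is drawn with probability proportional to $\prod_{i\in W}y_i$, its expected determinant is $g_j(y)/e_j(y)$. As in [6], the method of conditional expectations finds a set $W_j$ whose determinant is at least this value. The conditional expectations are computed from characteristic polynomials of Schur complements. Let $\hat A$ be the best of $\hat W_0,\dots,\hat W_N$.

For every $z>0$,

$$e_j(y)\le z^{-j}\prod_i(1+zy_i)\le z^{-j}(1+z)^ke^{z\rho^8k}\le z^{k-j}\exp\big(k/z+z\rho^8k\big).$$

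Take $z=\rho^{-2}$ if $j\le k$, and $z=\rho^{-6}$ otherwise. In both cases,

$$(\lambda/\lambda_0)^{k-j}e_j(y)\le\rho^{2|k-j|}e^{2\rho^2k}.$$

Combining this with (7) and (9), we get

$$\frac{e^{F(A)}}{\det L_{\hat A}}\le e^{2\rho^2k}\Big(1+2\sum_{r\ge1}(2\rho^2)^r\binom{k+r}r^2\Big)\le e^{2\rho^2k}\Big(\sum_{r\ge0}(2\rho)^r\binom{k+r}r\Big)^2 .$$

The last expression equals $e^{2\rho^2k}(1-2\rho)^{-2(k+1)}$. Since $-\log(1-2\rho)\le3\rho$, it is at most $e^{13\rho k}$. ∎

### 5.3 Local Exchanges

This is the step that uses screening. Let $\eta=\rho^{20}/500$ and $s=s(d,\eta)$. An *exchange* replaces at most $2s^2$ elements of a batch by equally many others. The hypotheses below are slightly weaker than (8), to leave room for rounding errors.

**Lemma 10.** *Let $L$ be a Gaussian kernel matrix in dimension $d$. Let $F$ be given by (7) for some $\lambda>0$ and some positive vector $\bar v$ such that*

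$$F(\{i\})-F(\emptyset)\le\log(3\rho^{-8})\ \text{ for all }i,\qquad\operatorname{Tr}X(\bar v)\big(\lambda I+X(\bar v)\big)^{-1}\le2k .$$

*If $|A|=k$ and no exchange increases $F(A)$ by more than $2\rho$, then $F(A)\ge F(A^*)-4\rho k$ for every $A^*$ of size $k$.*

*Proof.* Put $P=A\setminus A^*$, $T=A^*\setminus A$ and $U=P\cup T$. Let $y=\bar v+\mathbf 1_{A\cup A^*}$ and $G=\lambda I+X(y)$, and define $H_{ij}=b_i^\top G^{-1}b_j$ for $i,j\in U$. For $W\subseteq U$, the loss from deleting $W$ is

$$\Phi(W)=F(A\cup A^*)-F\big((A\cup A^*)\setminus W\big)=-\log\det(I-H_W).$$

This function is supermodular, with $\Phi(\emptyset)=0$ and $\Phi(T)-\Phi(P)=F(A^*)-F(A)$.

**Balanced cells.** The matrix with entries $\sqrt{y_iy_j}L_{ij}/\lambda$ is a Gaussian kernel matrix. Its marginal kernel is $K_{ij}=\sqrt{y_iy_j}\,b_i^\top G^{-1}b_j$. Since $y\ge1$ on $U$, we have $|H_{ij}|\le|K_{ij}|$. Moreover,

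$$\operatorname{Tr}K=\operatorname{Tr}X(\bar v)G^{-1}+\sum_{i\in A\cup A^*}b_i^\top G^{-1}b_i\le4k .$$

Theorem 2 partitions $U$ into cells of size at most $s$, such that the entries of $H$ between different cells have squared sum at most $6\eta k$.

The imbalance of a cell is its number of points in $P$ minus its number in $T$. The imbalances lie in $[-s,s]$ and sum to zero. Order the cells so that all partial sums lie in $[-s,s]$, by following each nonzero partial sum with a cell of the opposite sign. By the pigeonhole principle, some nonempty group of at most $2s+1$ cells has total imbalance zero. Merge this group, set it aside, and repeat.

We obtain at most $k$ merged cells $U_l=P_l\cup T_l$, with $P_l\subseteq P$, $T_l\subseteq T$ and $|P_l|=|T_l|\le2s^2$. Let $H^\circ$ be the block diagonal part of $H$ for these cells. Then $\|H-H^\circ\|_F^2\le6\eta k$.

**Approximate additivity.** Let $G_0=G-X(\mathbf 1_U)\succeq\lambda I+X(\bar v)$. By the Woodbury identity, the diagonal entries of $(I-H)^{-1}$ are $1+b_i^\top G_0^{-1}b_i\le3\rho^{-8}$. Thus $\operatorname{Tr}(I-H)^{-1}\le6\rho^{-8}k$.

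The eigenvalues of $H$ and $H^\circ$ lie in $[0,1)$. On this interval, let $f(x)=-\log(1-x)$ and $f_\Lambda=\min(f,\log\Lambda)$, where $\Lambda=6\rho^{-9}$. The function $f_\Lambda$ is $\Lambda$-Lipschitz, and $0\le f(x)-f_\Lambda(x)\le1/(\Lambda(1-x))$. By the Hoffman–Wielandt inequality, the ordered eigenvalues of $H$ and $H^\circ$ differ by at most $\|H-H^\circ\|_F$ in Euclidean norm. Therefore

$$\Phi(U)-\sum_l\Phi(U_l)=\operatorname{Tr}f(H)-\operatorname{Tr}f(H^\circ)\le\frac{6\rho^{-8}k}\Lambda+\Lambda\sqrt{2k\cdot6\eta k}\le2\rho k. \tag{10}$$

**Summing the exchanges.** Replacing $P_l$ by $T_l$ changes $F(A)$ by

$$\Delta_l=\Big[\Phi(T\cup P_l)-\Phi\big((T\setminus T_l)\cup P_l\big)\Big]-\Big[\Phi(T\cup P_l)-\Phi(T)\Big].$$

Supermodularity gives three bounds. The first bracket is at least $\Phi(U_l)-\Phi(P_l)$. The second brackets sum to at most $\Phi(U)-\Phi(T)$. Finally, $\sum_l\Phi(P_l)\le\Phi(P)$. With (10),

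$$2\rho k\ge\sum_l\Delta_l\ge\sum_l\Phi(U_l)-\Phi(U)+\Phi(T)-\Phi(P)\ge F(A^*)-F(A)-2\rho k .\qquad∎$$

### 5.4 Overall Algorithm

The algorithm never constructs the auxiliary kernel or the cells.

> **Algorithm 1: Batch Generation by Regularized Local Search**
>
> 1. Set $\rho=\varepsilon/20$ and $s=s(d,\rho^{20}/500)$.
> 2. Compute $v$ by the updates (6), and define $F$ by (7).
> 3. Let $A$ be any set of size $k$.
> 4. While an exchange of at most $2s^2$ elements increases $F(A)$ by more than $\rho$, perform it.
> 5. Return the set $\hat A$ given by Lemma 9.

*Proof of Theorem 1.* We first show that polynomially many bits of precision suffice. Assume $N\ge2$, rescale so that $\sigma=1$, and let $\zeta$ be the smallest distance between two points. Fix $i$ and translate so that $\psi_i=0$. The polynomial

$$\prod_{j\ne i}\Big(1-\frac{z\cdot\psi_j}{|\psi_j|^2}\Big)$$

equals one at $\psi_i$ and vanishes at the other points. Apply (1) with parameter $1/(N-1)$ for each factor. The squared norm of the polynomial in $\mathcal H_1$ is then at most $(1+N/\zeta^2)^N$. The least squared norm of such an interpolant is $(S^{-1})_{ii}$. Hence all eigenvalues of $L$ lie between $2^{-B}$ and $2^B$, where $B$ is polynomial in the input length.

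We can thus compute a rational matrix $\tilde L$ with $e^{-\beta}L\preceq\tilde L\preceq e^\beta L$, where $\beta=\rho/(4N)$. We run the algorithm on $\tilde L$, obtaining $\bar v$, $\lambda$ and the objective $\tilde F$. The values $e^{\tilde F(A)}$ are rational, and in line 4 we may replace $e^\rho$ by a rational threshold in $[e^\rho,e^{3\rho/2}]$.

Let $F$ be defined from $L$ with the same $\bar v$ and $\lambda$. The principal minors of $L$ and $\tilde L$ agree within a factor $e^{\rho/4}$, so $|F-\tilde F|\le\rho/4$ by (7). The eigenvalues of $X(\bar v)$ for the two matrices agree within a factor $e^\beta\le2$. Thus (8) for $\tilde L$ implies the two displayed hypotheses of Lemma 10 for $L$. When line 4 ends, no exchange increases $F$ by more than $2\rho$.

Let $A^*$ be a mode of $L$. Lemma 9 for $\tilde L$ and Lemma 10 for $L$ give

$$\log\det L_{\hat A}\ge F(A)-13\rho k-\rho/2\ge F(A^*)-18\rho k\ge\log\det L_{A^*}-\varepsilon k .$$

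By (8) and submodularity, $\tilde F$ varies by at most $k\log(1+2\rho^{-8})$ over sets of size $k$. Line 4 therefore performs $O(k\rho^{-1}\log(1/\rho))$ exchanges. Each is found among $N^{O(s^2)}$ candidates, and $s=(d/\varepsilon)^{O(d)}$. All other steps take polynomial time. ∎

## 6 Discussion

**Summary.** The exponential hardness of general DPPs does not apply to the batch selection problem of [1] when the number of features is fixed. The optimal log-determinant can be approached to within any fixed loss per query in polynomial time. The reason is that Gaussian-kernel DPPs in fixed dimension decompose approximately into cells of bounded size, whatever their scores and geometry.

**Limitations.** The result is theoretical, and we report no experiments. The exchange size required by the proof is far too large for practical use. By Theorem 4(a), the running time for $d\ge2$ cannot be polynomial in $1/\varepsilon$ unless P = NP. The guarantee concerns the determinant objective of [1], and does not bound the joint mutual information of the users' responses. The proof also uses the Gaussian form of the kernel, through (1) and the integral formula for the norm.

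**Future directions.** We do not know whether the exponent of $N$ can be made independent of $\varepsilon$, or whether its exponential dependence on $d$ is necessary. It would also be useful to learn what small exchanges achieve on real query pools, and whether Theorem 2 holds for Matérn kernels with arbitrary scores.

## Appendix A: Maximizing Information Gain

Theorem 1 settles the case where the optimum is proportional to $k$. In the remaining case single exchanges suffice, by an argument similar to the analysis of local search in [9].

*Proof of Theorem 3.* Let $J(A)=\log\det(I+L_A)=\log\det(I+X(\mathbf 1_A))$. This function is monotone and submodular, with $J(\emptyset)=0$. Let $J^*$ be its maximum over sets of size $k$, and put $\delta=\varepsilon/6$. If $k<1/\delta$, we enumerate all sets. Otherwise we return the better of two candidates.

The first candidate comes from Theorem 1, applied to the Gaussian kernel matrix $I+L$ with accuracy $\delta^3$. Its value is at least $J^*-\delta^3k$. This is at least $(1-\delta)J^*$ if $J^*\ge\delta^2k$.

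For the second candidate, assume $J^*<\delta^2k$. Greedily choose a set $A_0$ of size $m=\lceil\delta k\rceil\le2\delta k$. Every remaining marginal gain is then at most $J^*/m\le\delta$. Extend $A_0$ to a set $A$ of size $k$. Perform single exchanges outside $A_0$ until none gains more than $\theta=\delta\max_iJ(\{i\})/k$. We have $\delta J^*/k^2\le\theta\le\delta J^*/k$. Evaluating $J$ to polynomially many bits, we can ensure that each performed exchange gains at least $\theta/2$, so there are $O(k^2/\delta)$ of them.

For the final $A$, let $h_i=b_i^\top(I+X(\mathbf 1_A))^{-1}b_i$. For $i\notin A_0$ we have $h_i\le e^\delta-1\le2\delta$. Exchanging $i\in A\setminus A_0$ for $j\notin A$ multiplies the determinant by at least $(1-h_i)(1+h_j)$, so this product is at most $e^\theta$. It follows that $1/(1+h_j)\ge1-h_i-\theta$, and hence

$$h_j\le(1+2\delta)(h_i+\theta).$$

By submodularity, an optimal set has a subset of size $k-m$ with value at least $(1-m/k)J^*$. So some $A'\supseteq A_0$ of size $k$ has $J(A')\ge(1-2\delta)J^*$. Pair the elements of $A'\setminus A$ with those of $A\setminus A'$. Concavity of $\log\det$ gives

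$$J(A')-J(A)\le\sum_{j\in A'\setminus A}h_j-\sum_{i\in A\setminus A'}h_i\le2\delta\sum_{i\in A}h_i+2k\theta\le4\delta J^*.$$

In the last step we used $\sum_{i\in A}h_i\le J(A)$, which follows by applying $x/(1+x)\le\log(1+x)$ to the eigenvalues of $L_A$. Thus $J(A)\ge(1-6\delta)J^*$. ∎

## Appendix B: Hardness in the Plane

We adapt the reduction for independent sets in unit disk graphs [21].

*Proof of Theorem 4(a).* It suffices to treat $d=2$ and $\delta<1$. Independent set is NP-hard in planar graphs of maximum degree three [22]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with vertices at grid points and edges as internally disjoint grid paths [23].

Scale the drawing by $100$. In each path, divide one grid segment into ten steps of length $9$ and one step of length $10$. Divide every other segment into ten steps of length $10$. Each edge receives an even number of new vertices, so the independence number increases by exactly half the number of new vertices.

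We obtain a graph on $n$ integer points and a target $k_0\le n$, for which it is NP-hard to decide whether an independent set of size $k_0$ exists. Adjacent points have squared distance at most $100$. Nonadjacent points have squared distance at least $162$.

Let $1/\sigma^2$ be the least positive integer for which $a=e^{-50/\sigma^2}\le1/(8n^2)$. Then $a=\Theta(n^{-2})$. With unit scores, adjacent points have $L_{ij}\ge a$, and nonadjacent points have $L_{ij}\le a^{3/2}$. Take $m$ translated copies, far enough apart that entries between copies are at most $a^2/(mn)$. Set $k=mk_0$.

Suppose the independent set exists, and let $A$ consist of its $m$ copies. The matrix $L_A-I$ has zero trace and row sums at most $na^{3/2}+a^2\le1/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\log\det L_A\ge-\|L_A-I\|_F^2\ge-(mn^2a^3+a^4)\ge-ma^2/4 .$$

Suppose it does not exist, and let $A$ be any set of size $k$. The points missed by a maximal matching in $A$ are independent, so there are at most $m(k_0-1)$ of them. The matching thus has at least $m/2$ edges. Fischer's inequality gives

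$$\log\det L_A\le\frac m2\log(1-a^2)\le-ma^2/2 .$$

For a suitable $m=n^{O(1/\delta)}$, the gap $ma^2/4$ exceeds $3k^{1-\delta}$. An $\exp(k^{1-\delta})$-approximation then distinguishes the two cases. ∎

## Appendix C: Exact Solution on the Line

The inequality between minors used below is of a known type [25]. We include its short proof.

*Proof of Theorem 4(b).* Order the points increasingly. The Gaussian kernel is strictly totally positive [24], so every minor of $L$ with increasing row and column indices is positive.

Regard a set of size $k$ as an increasing tuple. Under coordinatewise minimum and maximum, these tuples form the lattice of order ideals of a $k\times(N-k)$ grid. We show that $\log\det L_A$ is supermodular on this lattice. Since the lattice is distributive, it suffices to check two distinct covering moves $i\to i+1$ and $j\to j+1$ from the same set $A$. Here $i+1<j$ and $i+1,j+1\notin A$.

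Let $W=A\setminus\{i,j\}$. For $x\in\{0,1\}^4$, let $h(x)$ be the minor with rows $W\cup\{i+x_1,j+x_2\}$ and columns $W\cup\{i+x_3,j+x_4\}$. Fix two coordinates of $x$, and consider $h_{00}h_{11}-h_{01}h_{10}$ in the other two.

If both free coordinates refer to rows, or both to columns, the three-term Plücker relation writes this difference as a product of two minors of $L$. If one refers to rows and the other to columns, the Desnanot–Jacobi identity does the same. In either case the difference is positive.

Thus $\log h$ is supermodular on $\{0,1\}^4$. In particular,

$$h(0,0,0,0)\,h(1,1,1,1)\ge h(1,0,1,0)\,h(0,1,0,1),$$

which is the required inequality between principal minors.

A submodular function on the order ideals of a given poset can be minimized with a number of arithmetic operations and evaluations that is polynomial in the size of the poset [26]. Applying this to $-\log\det L_A$ finds the mode. ∎
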